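# On the transfer of minimax exponents in arbitrary metrics from independent to β- and ρ-mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a parameter of the marginal law of a stationary sequence, with values in an arbitrary separable metric space. Suppose that the β- and ρ-mixing coefficients are bounded by sequences tending to zero, however slowly. We prove that, for each $a<1$ and large $N$, the minimax error in probability from $N$ observations is at most a constant times that from $N^a$ independent ones. Hence every minimax exponent is the same as under independence.

If the bounds on the ρ-mixing coefficients are also summable along the powers of two, dependence costs at most a factor of order $\ln N$ in both the sample size and the error. In that case, every uniformly asymptotically linear real estimator with a uniformly square integrable influence function has a counterpart with the same influence function. Neither mixing condition suffices alone. We apply the results to the density-weighted average derivative.

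**Key words and phrases:** Minimax rates, Metric loss, Influence function, Density-weighted average derivative, β-mixing, ρ-mixing.

**AMS Subject Classifications:** 62C20, 62G20, 62M09.

## 1 Introduction

Let $(Z_t)_{t\in\mathbb Z}$ be a strictly stationary sequence with unknown marginal law $P$. We wish to estimate a parameter $\theta(P)$ from $Z_1,\dots,Z_N$. The motivating case is the regression model

$$Z_t=(X_t,Y_t),\qquad Y_t=f(X_t)+\xi_t,\tag{1.1}$$

where $X_t$ has density $g$, and the parameter is the density-weighted average derivative of Powell *et al.* (1989),

$$\delta=\int g^2f'=-2\int fgg'.\tag{1.2}$$

Chesneau *et al.* (2013) analyse a wavelet estimator of $\delta$ three times: under independence, under ρ-mixing and under α-mixing. They obtain nearly the same rate each time. This raises the question of whether such conclusions follow from the independent case alone, whatever the model, the parameter and the loss.

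The standard general method keeps every $m$-th observation and applies the coupling of Berbee (1979); see Habib and Shihab (2026) for a recent use. When $\beta_m\asymp m^{-\gamma}$, it leaves only $N^{\gamma/(1+\gamma)}$ observations and so changes the exponent of the rate. Sharper results exploit the structure of a problem. They cover U-statistics of fixed degree (Yoshihara (1976)), kernel averages such as (1.2) (Robinson (1989)), density estimation (Viennet (1997)), least squares (Ziemann *et al.* (2024)) and double machine learning (Ciganovic *et al.* (2026)). The closest assumptions to ours are those of Deb and Mukherjee (2024), who combine β- and ρ-mixing to study empirical risk minimization over classes with bracketing entropy bounds.

In this study, the model and the separable metric space are arbitrary. The loss may be a supremum norm, an operator norm, or a Wasserstein or Hausdorff distance. Let $\mathcal R_N^{\rm ind}$ and $\mathcal R_N^{\rm dep}$ be the minimax errors in probability for independent and for mixing observations. If $\beta_m$ and $\rho_m$ tend to zero uniformly over the class considered, then for large $N$

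$$\mathcal R_N^{\rm ind}\le\mathcal R_N^{\rm dep}\le C_a\,\mathcal R^{\rm ind}_{\lfloor N^a\rfloor}\qquad(0<a<1).$$

If the bounds on $\rho_{2^j}$ are also summable, the loss is at most logarithmic. Under this last condition, uniformly asymptotically linear real estimators transfer with their influence functions unchanged. This gives a $\sqrt N$-normal estimator of $\delta$ under less smoothness than Chesneau *et al.* (2013) require, with β-mixing as an additional assumption.

The proof has two steps. We first estimate the mean that a Hilbert-valued statistic would have under independence, using a signed average over subsamples. A general metric space does not embed in a Hilbert space, so this is not enough. We then apply the first step repeatedly to random quantizations of the given estimator, and reduce an exponentially long list of candidates to one point.

Section 2 gives the definitions, Section 3 the estimators and Section 4 the assumptions. The results are stated in Section 5, applied to (1.2) in Section 6 and proved in Section 7.

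## 2 Preliminaries and Definitions

### 2.1 Mixing conditions

Let $Z_t$ take values in a measurable space $E$. Total variation distance means the largest difference between the probabilities of an event.

**Definition 2.1** *The coefficient $\rho_m$ is the largest correlation between square integrable functions of $(Z_t)_{t\le0}$ and of $(Z_t)_{t\ge m}$. The coefficient $\beta_m$ is the total variation distance between the joint law of these two sequences and the product of their laws.*

See Bradley (2005) for background. We denote by $\Lambda_N$ the least constant $\Lambda\ge1$ such that

$$\mathbb V\Big(\sum_{t=1}^Nu_t(Z_t)\Big)\le\Lambda\sum_{t=1}^N\mathbb V(u_t(Z_t))\quad\text{for all }u_1,\dots,u_N\in\mathbb L^2(P).\tag{2.1}$$

Summing over coordinates extends (2.1) to functions with values in a separable Hilbert space.

### 2.2 Minimax errors

Let $\mathcal P$ be a set of laws on $E$, let $(\Theta,d)$ be a separable metric space, and let $\theta:\mathcal P\to\Theta$. Closed balls are written $B(x,s)$.

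**Definition 2.2** *The minimax error over a class of stationary sequences with marginals in $\mathcal P$ is the infimum of those $\varepsilon>0$ for which some estimator $\tilde\theta(Z_1,\dots,Z_N)$ satisfies $\mathbb P(d(\tilde\theta,\theta(P))>\varepsilon)\le1/4$ throughout the class. For the i.i.d. sequences it is denoted by $\mathcal R_N^{\rm ind}$.*

For a Hilbert-valued function $T$ on $E^n$, we write $P^nT$ for its mean under $P^n$, and $\mathbb V_n(T)=P^n\|T-P^nT\|^2$. For a tuple $t$ of times, $Z_t$ is the corresponding tuple of observations.

## 3 New estimators

Throughout, ties are broken by a fixed rule.

### 3.1 A signed average over subsamples

Let $n$ be a power of two, let $q\ge1$ be an integer, and put $R=4n=2^h$. Define

$$I_l=\{2q(l-1)+1,\dots,2q(l-1)+q\},\qquad\mathcal T=I_1\cup\dots\cup I_R,\qquad M=|\mathcal T|=4qn.$$

We call $Z_1,\dots,Z_{8qn}$ a *piece*. Its last $q$ observations are not used.

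The *cut* $c\in\{1,\dots,R-1\}$ lies between $I_c$ and $I_{c+1}$. For $2\le j\le h$, let $\Gamma_j$ be the set of cuts divisible by $2^{h-j}$. These cuts divide $\mathcal T$ into $2^j$ equal *cells of level $j$*. A set $D$ of cuts is *$b$-sparse* if $|D\cap\Gamma_j|\le b2^j$ for all $j$. It represents the cuts across which dependence is suspected.

Let $D$ be $1/4$-sparse and put $r_j=2^{j-2}$. We define symmetric signed measures $\mu_j^D$ on $\mathcal T^{r_j}$, starting with $\mu_2^D$ uniform on $\mathcal T$.

Given $\mu_j^D$, write $r=r_j$. For $t\in\mathcal T^r$, call a cell of level $j+1$ *free* if it contains no entry of $t$ and is not bordered by a cut of $D$. At least $3r$ of the $8r$ cells are free. Draw $2r$ free cells without replacement and a uniform time in each. Let $K(t,\cdot)$ be the law of the resulting tuple $u\in\mathcal T^{2r}$.

For $0\le i\le r$ and $b\in\{r,2r\}$, let $\sigma_{i,b}$ be the symmetrized image of $\mu_j^D(t)K(t,u)$ under $(t,u)\mapsto(t_1,\dots,t_i,u_1,\dots,u_{b-i})$. Set

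$$\mu_{j+1}^D=\sum_{i=0}^rw_i\,\sigma_{i,2r},\qquad w_i=\prod_{0\le l\le r,\ l\ne i}\frac{2r-l}{i-l}.\tag{3.1}$$

**Proposition 3.1** *Let $1\le r\le n$, and let $j$ be the least level with $r_j\ge r$. The $r$-dimensional marginal $\mu^{D,r}$ of $\mu_h^D$ has the following properties.*

- *It has total mass one and depends on $D$ only through $D\cap\Gamma_j$.*
- *Any two entries of a tuple in its support are separated by a cut of $\Gamma_j\setminus D$.*
- *It satisfies $|\mu^{D,r}(t)|\le(2^{18}/M)^r$.*

For a Hilbert-valued $T$ on $E^n$, put $U_D=\sum_t\mu_h^D(t)T(Z_t)$ and

$$T^\sharp=U_{\hat D},\qquad\hat D=\arg\min_D\max_{D'}\|U_{D\cup D'}-U_D\|,\tag{3.2}$$

where $D$ and $D'$ range over the $1/8$-sparse sets.

If $S$ maps $E^n$ to a countable set, let $T=(\mathbf 1\{S=c\})_c\in\ell^2$. We write $\operatorname{mode}(S)$ for the index of the largest coordinate of $T^\sharp$.

**Remark 3.1** The weights in (3.1) are those of polynomial extrapolation. The rule (3.2) follows ideas of Goldenshluger and Lepski (2011) and Steinhardt *et al.* (2018).

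### 3.2 An estimator with values in a metric space

Fix an estimator $\hat\theta:E^n\to\Theta$, a number $\varepsilon>0$ and an integer $J\ge1$. Put $\ell=n\ln(4qn)$. We use $2J+2$ consecutive pieces.

The first piece gives the list $\mathcal L=\{\hat\theta(Z_t):t\in\mathcal T^n\}$, of size at most $e^\ell$. Given a positive probability vector $\lambda$ on $\mathcal L$ and $\tau>0$, define the random map

$$\phi(x)=\arg\min_{c\in\mathcal L}\frac{e_c\exp(\tau d(c,x)/\varepsilon)}{\lambda(c)},\tag{3.3}$$

where the $e_c$ are independent standard exponential variables. Let $\lambda_0$ be uniform on $\mathcal L$.

1. For $i=1,\dots,2J$, take $\lambda=\lambda_{i-1}$ and an independent standard exponential $\tau$. Compute $\operatorname{mode}(\phi\circ\hat\theta)$ on a new piece, and let $\nu_i$ be its law given the data. Put $\lambda_i=(\lambda_{i-1}+\nu_i)/2$.
2. Do the same on the last piece with $\lambda=\lambda_{2J}$ and $\tau=1/8$, obtaining a law $\nu$.
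3. Let $\tilde\theta$ maximize $\nu(B(c,200J\ell^{1/J}\varepsilon))$ over $c\in\mathcal L$.

**Remark 3.2** The map (3.3) is a weighted variant of the random partitions of Miller *et al.* (2013). Step 3 is the usual majority argument; see Hsu and Sabato (2016).

## 4 Model assumptions

### 4.1 Assumptions on the independent problem

We write $\theta$ for $\theta(P)$.

**H1.** We have $P^n(d(\hat\theta,\theta)\le\varepsilon)\ge3/4$.

**H2.** Here $\Theta=\mathbb R$. There are estimators $\hat\theta_n$ and functions $\psi_P$ such that $P\psi_P=0$,

$$\lim_{u\to\infty}\sup_{P\in\mathcal P}P(\psi_P^2\mathbf 1\{|\psi_P|>u\})=0,$$

and, under $P^n$ and uniformly over $\mathcal P$,

$$\hat\theta_n=\theta+\frac1n\sum_{i=1}^n\psi_P(Z_i)+o_{\mathbb P}(n^{-1/2}).$$

### 4.2 Assumptions on the dependence

**H3.** The sequences $(\bar\rho_m)$ and $(\bar\beta_m)$ are nonincreasing and tend to zero.

**H4.** We have $\sum_j\bar\rho_{2^j}<\infty$.

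Let $\mathcal M$ be the class of strictly stationary sequences with marginal in $\mathcal P$, $\rho_m\le\bar\rho_m$ and $\beta_m\le\bar\beta_m$. Let $\mathcal R_N^{\rm dep}$ be the minimax error over $\mathcal M$.

Every φ-mixing sequence is covered by **H3**. Both assumptions cover an i.i.d. design with independent Gaussian AR(1) noise, as simulated by Chesneau *et al.* (2013). No joint densities are assumed to exist.

## 5 Main results

### 5.1 Two inequalities

**Proposition 5.1** *There is an absolute constant $C$ such that $\Lambda_N\le C\exp\big(8\sum_{2^j\le N}\rho_{2^j}\big)$. Thus, uniformly over $\mathcal M$, $\Lambda_N=N^{o(1)}$ under* **H3**, *and $\Lambda_N$ is bounded under* **H4**.

Bounds of this kind are classical; see Ibragimov (1975) and Utev (1990). The next result is an analogue of the variance bound of Hoeffding (1948) for U-statistics. Its constant does not depend on the degree $n$.

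**Proposition 5.2** *Suppose that $\kappa=2^{56}\Lambda_{8qn}/q\le1$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le32\beta_q$ such that, for every $T\in\mathbb L^2(P^n)$ with values in a separable Hilbert space,*

$$\mathbb E\big(\|T^\sharp-P^nT\|^2\mathbf 1_\Omega\big)\le\kappa\,\mathbb V_n(T).\tag{5.1}$$

*In particular, if $S$ takes countably many values and $P^n(S=c)\ge3/4$, then*

$$\mathbb P(\operatorname{mode}(S)\ne c,\ \Omega)\le8\kappa.\tag{5.2}$$

### 5.2 Arbitrary metrics

**Theorem 5.1** *Let $(Z_t)$ be strictly stationary and assume* **H1**, *with $n$ a power of two. For integers $q,J\ge1$, put*

$$\ell=n\ln(4qn),\qquad p=33\beta_q+2^{61}\Lambda_N/q.$$

*(a) If $N\ge32Jqn$, the estimator of Section 3.2 satisfies*

$$\mathbb P\big(d(\tilde\theta,\theta)>300J\ell^{1/J}\varepsilon\big)\le4p.$$

*(b) If $N\ge300J\ell^{1/J}qn$, there is an estimator $\check\theta$, constructed from $\hat\theta,\varepsilon,q,J$ alone, such that*

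$$\mathbb P\big(d(\check\theta,\theta)>3^{J+1}\varepsilon\big)\le(J+2)p.$$

Our main theorem follows from these bounds.

**Theorem 5.2** *Let $\mathcal P$, the separable metric space $(\Theta,d)$ and the parameter $\theta$ be arbitrary.*

*(a) Under* **H3**, *for every $a\in(0,1)$ and all large $N$,*

$$\mathcal R_N^{\rm ind}\le\mathcal R_N^{\rm dep}\le C_a\,\mathcal R^{\rm ind}_{\lfloor N^a\rfloor},$$

*where $C_a$ depends only on $a$.*

*(b) Under* **H3** *and* **H4**, *for all large $N$,*

$$\mathcal R_N^{\rm dep}\le C\ln N\;\mathcal R^{\rm ind}_{\lfloor N/(C\ln N)\rfloor},$$

*where $C$ depends only on $(\bar\rho_m)$ and $(\bar\beta_m)$.*

**Remark 5.1** By (a), $\mathcal R_N^{\rm ind}=N^{-s+o(1)}$ implies $\mathcal R_N^{\rm dep}=N^{-s+o(1)}$. Likewise, $\mathcal R_N^{\rm ind}\asymp(\ln N)^{-s}$ implies $\mathcal R_N^{\rm dep}\asymp(\ln N)^{-s}$. The gain over thinning concerns polynomial and slower mixing. Under geometric β-mixing, thinning already loses only $\ln N$ in the sample size.

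### 5.3 Asymptotically linear estimators

**Theorem 5.3** *Assume* **H2**. *There are estimators $\tilde\theta_N$, constructed without knowledge of the mixing coefficients, such that under* **H3** *and* **H4**, *uniformly over $\mathcal M$,*

$$\tilde\theta_N=\theta+\frac1N\sum_{t=1}^N\psi_P(Z_t)+o_{\mathbb P}(N^{-1/2}).$$

*For each sequence in $\mathcal M$, $\sqrt N(\tilde\theta_N-\theta)$ converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\lim_NN^{-1}\mathbb V\big(\sum_{t=1}^N\psi_P(Z_t)\big)$.*

### 5.4 One mixing condition alone

**Proposition 5.3**

*(a) For any positive sequence $(\bar\rho_m)$, there is a $\{0,1\}$-valued parameter that two independent observations determine almost surely, but whose minimax error under the sole condition $\rho_m\le\bar\rho_m$ equals $1$ for every $N$.*

*(b) For any $\gamma>0$, there is a real parameter with $\mathcal R_N^{\rm ind}\le2N^{-1/2}$ whose minimax error under the sole condition $\beta_m\le m^{-\gamma}$ is at least $cN^{-\gamma/(2\gamma+2)}$, with $c>0$.*

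Since $\alpha_m\le\rho_m$, part (a) also rules out any general transfer under α-mixing alone.

## 6 Application to the density-weighted average derivative

Consider (1.1) with $X_t\in[0,1]$ and $\xi_t$ centred and independent of $X_t$. Suppose that $g(0)=g(1)=0$ and that $|f|$, $g$, $|g'|$ and $\mathbb E\xi_t^4$ are bounded by a fixed constant.

Let $(e_\lambda)$ be an orthonormal basis of compactly supported $\mathcal C^1$ wavelets on $[0,1]$, as in Chesneau *et al.* (2013). Suppose that the coefficients of $fg$ and $g'$ at level $j$ are bounded in absolute value by $C2^{-j(s_1+1/2)}$ and $C2^{-j(s_2+1/2)}$ respectively.

**Corollary 6.1** *Assume* **H3**, **H4**, *$s_1>1$, $s_2>0$ and $s_1+s_2>3/2$. Then the conclusions of Theorem 5.3 hold for $\delta$, with*

$$\psi_P(x,y)=2(fg)'(x)-2yg'(x)-2\delta.$$

Chesneau *et al.* (2013) do not assume β-mixing. They require $s_1>3/2$ and $s_2>1/2$, and they bound the mean absolute error under summable ρ-mixing or geometric α-mixing.

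## Conclusion

When a sequence is both β-mixing and ρ-mixing, minimax exponents for its marginal law can be read off from the independent case, in any separable metric. The estimators establish what is statistically possible: their constants are large and their computation takes at least exponential time. We do not know whether the logarithms in Theorem 5.2(b) are necessary.

## 7 Proofs

### 7.1 On the construction of $T^\sharp$

**Proof of Proposition 3.1**

Consider step (3.1), with $r=r_j$. The measure $\mu_j^D(t)K(t,u)$ is symmetric in $t$ and in $u$ separately. Hence the $r$-dimensional marginal of $\sigma_{i,2r}$ is

$$\sum_{m=0}^rH_m(i)\,\sigma_{m,r},\qquad H_m(i)=\binom im\binom{2r-i}{r-m}\Big/\binom{2r}r.$$

Each $H_m$ is a polynomial of degree at most $r$. Lagrange's formula gives

$$\sum_iw_iH_m(i)=H_m(2r)=\mathbf 1\{m=r\}.$$

The $r$-dimensional marginal of $\mu_{j+1}^D$ is therefore $\sigma_{r,r}=\mu_j^D$. This proves the first property.

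The second follows by induction, since each new entry is alone in a cell that is not bordered by a cut of $D$.

For the third, we have $|w_i|\le\binom{2r}r\binom ri$, so $\sum_i|w_i|\le8^r$. Each draw in $K$ is made among at least $r$ cells of $M/(8r)$ times each. Its conditional point probabilities are thus at most $8/M$. With $b_j=M^{r_j}\max_t|\mu_j^D(t)|$, we obtain $b_{j+1}\le8^r8^{2r}b_j$. Since $b_2=1$, it follows that $b_j\le2^{9r_j}$. For general $r$, take a marginal and use $r_j<2r$. □

### 7.2 Proofs of the inequalities

**Proof of Proposition 5.1**

Let $\Lambda(x)$ be the best constant in (2.1) for times in a half-open interval of length $x\ge144$. Normalize the sum of the variances to one.

The middle third of the interval contains at least $\sqrt x/4$ disjoint intervals of length $\sqrt x$. On one of them the variances sum to at most $4/\sqrt x$. This interval and the two remaining parts each have length at most $2x/3$. Therefore

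$$\Lambda(x)^{1/2}\le\Lambda(2x/3)^{1/2}\big(1+\rho_{\lceil\sqrt x\rceil}+2x^{-1/4}\big).$$

Iterate along $x=144(3/2)^i$, starting from $\Lambda(144)\le144$. At most four values of $\sqrt x$ fall in each dyadic interval, which gives the bound. □

For Proposition 5.2 we use a change of measure in place of a coupling.

**Lemma 7.1** *Let $\eta_1,\dots,\eta_L$ be random elements. Suppose that, for each $c$, their joint law is within total variation distance $\beta$ of the product of the laws of $(\eta_l)_{l\le c}$ and $(\eta_l)_{l>c}$.*

*Then there are events $G_1,\dots,G_{L-1}$ with $\mathbb P(G_c)\ge1-2\beta$ and the following property. For any $c_1<\dots<c_m$, the joint law restricted to $\bigcap_iG_{c_i}$ is at most $2^m$ times the product of the laws of the segments delimited by $c_1,\dots,c_m$.*

*Proof.* Let $Q_{b,e}$ be the law of $(\eta_{b+1},\dots,\eta_e)$. For $c<e$, the Hahn decomposition gives a set $G_{c,e}$, depending on the first $e$ coordinates, on which

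$$Q_{0,e}\le2\,Q_{0,c}\otimes Q_{c,e},$$

and off which the reverse inequality holds. Put $G_c=\bigcap_{e>c}G_{c,e}$, and let $F$ be its complement. Splitting $F$ according to the first $e$ that fails gives

$$Q_{0,L}(F)\ge2(Q_{0,c}\otimes Q_{c,L})(F)\ge2\big(Q_{0,L}(F)-\beta\big).$$

Thus $Q_{0,L}(F)\le2\beta$.

For the domination, put $c_{m+1}=L$ and apply the inequality on $G_{c_i,c_{i+1}}$ for $i=m,m-1,\dots,1$ in turn. □

**Proof of Proposition 5.2**

*The event $\Omega$.* We use the maximal argument of Jessen (1934). Apply Lemma 7.1 to $2R$ consecutive blocks, with $\beta=\beta_q$. Let $\chi_c$ indicate the failure of $G_c$, and put $\chi_0=0$.

For $v=1,2,4,\dots,R$, let $A_v(s)$ be the average of $\chi_c$ over $0\le c<2R$ with $c\equiv s\pmod v$. When $s$ is uniform on $\{0,\dots,R-1\}$, these averages form a nonnegative martingale with mean at most $2\beta_q$. By Doob's inequality, some deterministic $s$ satisfies

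$$\mathbb P\big(\max_vA_v(s)>1/16\big)\le32\beta_q.$$

By stationarity, we may take the $2R$ blocks to be $I_{1-s},\dots,I_{2R-s}$. Define

$$\Omega=\{\max_vA_v(s)\le1/16\},\qquad D^*=\{1\le c<R:\chi_{s+c}=1\}.$$

We have $|D^*\cap\Gamma_j|\le2^{j+1}A_{R/2^j}(s)$. Hence $D^*$ is $1/8$-sparse on $\Omega$.

*Decomposition.* Symmetrizing $T$ leaves every $U_D$ unchanged and does not increase $\mathbb V_n(T)$, so assume that $T$ is symmetric. Let $T_r$ be its canonical Hoeffding kernels. We define them by inclusion and exclusion from fixed symmetric versions of the conditional expectations, so that the decomposition holds at every point. Then $\sum_r\binom nrP^r\|T_r\|^2=\mathbb V_n(T)$, and

$$U_D-P^nT=\sum_{r=1}^nV_r(D),\qquad V_r(D)=\binom nr\sum_{t\in\mathcal T^r}\mu^{D,r}(t)T_r(Z_t).$$

*Upper bound for one $V_r(D)$.* Let $j$ be as in Proposition 3.1, so that $2^j<8r$, and write $\Lambda=\Lambda_{8qn}$. Let $\mathbb E^*$ refer to the law under which the segments of $\mathcal T$ delimited by $\Gamma_j\setminus D$ are independent, each with its original law.

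The entries of a tuple in the support of $\mu^{D,r}$ lie in distinct segments. For distinct segments $S_1,\dots,S_r$, put

$$F_{S_1,\dots,S_r}=\sum_{t\in S_1\times\dots\times S_r}\mu^{D,r}(t)T_r(Z_t).$$

Apply (2.1) in one segment at a time, conditionally on the others. Since $T_r$ is centred in each argument,

$$\mathbb E^*\|F_{S_1,\dots,S_r}\|^2\le\Lambda^r\,P^r\|T_r\|^2\sum_{t\in S_1\times\dots\times S_r}\mu^{D,r}(t)^2.$$

Terms with different sets of segments are orthogonal, and the $r!$ orderings of one set give equal terms. By Proposition 3.1,

$$\mathbb E^*\|V_r(D)\|^2\le\binom nr^2r!\Big(\frac{2^{36}\Lambda}M\Big)^rP^r\|T_r\|^2\le\Big(\frac{2^{34}\Lambda}q\Big)^r\mathbb V_n(T).$$

*Upper bound for the maximum.* On $\Omega$, let $W_r$ be the maximum of $\|V_r(D)\|$ over the $1/4$-sparse sets $D\supset D^*$.

The quantity $V_r(D)$ depends only on $D\cap\Gamma_j$, which takes at most $2^{8r}$ values. On the event that $\Gamma_j\setminus D$ avoids $D^*$, Lemma 7.1 bounds the law of the data by $2^{8r}$ times the law used for $\mathbb E^*$. Therefore

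$$\mathbb E(W_r^2\mathbf 1_\Omega)\le(2^{50}\Lambda/q)^r\,\mathbb V_n(T)=(\kappa/64)^r\,\mathbb V_n(T).$$

With $W=\sum_rW_r$, Minkowski's inequality gives $\mathbb E(W^2\mathbf 1_\Omega)\le\kappa\mathbb V_n(T)/49$.

*Selection.* On $\Omega$, the criterion in (3.2) is at most $2W$ at $D^*$, and hence also at $\hat D$. Thus

$$\|T^\sharp-P^nT\|\le\|U_{\hat D}-U_{\hat D\cup D^*}\|+\|U_{\hat D\cup D^*}-P^nT\|\le3W.$$

This proves (5.1).

If $\operatorname{mode}(S)\ne c$, two coordinates of $T^\sharp-P^nT$ have absolute values summing to at least $1/2$. Its squared norm is then at least $1/8$. Since $\mathbb V_n(T)\le1$, (5.2) follows. □

### 7.3 Proofs of the main results

The statistic evaluated on a piece will depend on earlier pieces. The observations used in consecutive pieces are more than $q$ apart. We may therefore bound a failure probability with the earlier pieces held fixed, and then add $\beta_q$.

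**Lemma 7.2** *Suppose that $\lambda(B(\theta,a\varepsilon))\ge e^{-k}$, and let $A>0$. With probability at least $e^{-2\tau}(1-e^{k-\tau A})$, the map (3.3) is constant on $B(\theta,\varepsilon)$ and its value there lies in $B(\theta,(a+A)\varepsilon)$.*

*Proof.* Put $v_c=\lambda(c)e^{-\tau d(c,\theta)/\varepsilon}$ and $v=\sum_cv_c$. On $B(\theta,\varepsilon)$, the score of $c$ in (3.3) is within a factor $e^\tau$ of $e_c/v_c$. So $\phi\equiv c$ on this ball whenever $e^{2\tau}e_c/v_c<e_{c'}/v_{c'}$ for all $c'\ne c$. These events are disjoint, and their probabilities are

$$\frac{v_c}{v_c+e^{2\tau}(v-v_c)}\ge e^{-2\tau}\frac{v_c}v.$$

Finally, $v\ge e^{-k-\tau a}$, whereas the points outside $B(\theta,(a+A)\varepsilon)$ contribute at most $e^{-\tau(a+A)}$ to $v$. □

**Proof of Theorem 5.1(a)**

We have $p\ge33\beta_q+32\kappa$, so we may assume that $\kappa\le1$.

*The list.* Let $T=\mathbf 1\{\hat\theta\in B(\theta,\varepsilon)\}$. If $\mathcal L$ misses $B(\theta,\varepsilon)$, then $T^\sharp=0$, although $P^nT\ge3/4$. By (5.1), this has probability at most $p$.

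*One round.* Put

$$A=3\ell^{1/J}\ge3,\qquad k_i=-\ln\lambda_i\big(B(\theta,(1+iA)\varepsilon)\big).$$

If $\mathcal L$ meets $B(\theta,\varepsilon)$, then $k_0\le\ell$. Always, $k_i\le k_{i-1}+\ln2$.

In round $i$, call $\phi$ *favourable* if it is constant on $B(\theta,\varepsilon)$ with value in $B(\theta,(1+iA)\varepsilon)$. By Lemma 7.2 with $k=k_{i-1}$, the favourable maps have probability at least

$$\int_{k/A}^\infty e^{-3\tau}(1-e^{k-\tau A})\,d\tau=e^{-3k/A}\Big(\frac13-\frac1{3+A}\Big)\ge\frac16e^{-3k/A}.$$

For each favourable $\phi$, **H1** shows that (5.2) applies to $\phi\circ\hat\theta$. The event $\Omega$ does not depend on $\phi$.

Say that the round *fails* if the favourable maps whose mode differs from their constant value carry more than one third of the favourable probability. By Fubini's theorem and Markov's inequality, it fails with probability at most $33\beta_q+24\kappa\le p$. Otherwise,

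$$k_i\le3k_{i-1}/A+\ln18\le\ell^{-1/J}k_{i-1}+3.$$

*All rounds.* By Markov's inequality, more than $J$ of the $2J$ rounds fail with probability at most $2p$. So, with probability at least $1-3p$,

$$k_{2J}\le1+6J\le7J.$$

*The last piece.* Apply Lemma 7.2 with $\tau=1/8$ and with $88J$ in place of $A$. The favourable probability is at least $e^{-1/4}(1-e^{-4})>3/4$.

Put $a=100J\ell^{1/J}$, so that $a\ge1+2JA+88J$. Unless the last round fails, $\nu(B(\theta,a\varepsilon))>1/2$. Some $c\in\mathcal L$ then satisfies $\nu(B(c,2a\varepsilon))>1/2$, and hence so does $\tilde\theta$. The balls $B(\tilde\theta,2a\varepsilon)$ and $B(\theta,a\varepsilon)$ must meet, so $d(\tilde\theta,\theta)\le3a\varepsilon$. □

**Proof of Theorem 5.1(b)**

Start from $\mathcal L_0=\mathcal L$. Let $m$ be the least power of two with $m\ge16\ell^{1/J}$, and put $a_i=2\cdot3^i$. We construct lists $\mathcal L_i$ which, unless a failure occurs, meet $B(\theta,(a_i-1)\varepsilon)$.

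*One round.* Suppose that $\mathcal L_i$ has this property, and write $L=|\mathcal L_i|$. For $c\in\mathcal L_i$, put $\pi_c=P^n(\hat\theta\in B(c,a_i\varepsilon))$. By **H1**, a point $c^*$ of the list in $B(\theta,(a_i-1)\varepsilon)$ has $\pi_{c^*}\ge3/4$.

Define $T_c$ on $E^{mn}$ as the indicator that $\hat\theta$ falls in $B(c,a_i\varepsilon)$ for at least half of $m$ disjoint subsamples. Compute $T_c^\sharp$ on a new piece of length $8qmn$, and retain $c$ if $T_c^\sharp\ge1/2$.

Hoeffding's inequality gives $P^{mn}T_{c^*}\ge1-e^{-m/8}>3/4$. On the other hand, if $\pi_c\le u:=\frac14(4L)^{-2/m}$, then

$$P^{mn}T_c\le(4u)^{m/2}=\frac1{4L}.$$

Apply (5.1) and a union bound. Outside an event of probability at most $33\beta_q+8\kappa\le p$, the point $c^*$ is retained and every retained point has $\pi_c>u$.

Let $\mathcal L_{i+1}$ be a maximal set of retained points at mutual distances greater than $2a_i\varepsilon$. If no point is retained, take any one point. Outside the failure event, $\mathcal L_{i+1}$ has a point within $(3a_i-1)\varepsilon=(a_{i+1}-1)\varepsilon$ of $\theta$. Its balls of radius $a_i\varepsilon$ are disjoint, so $|\mathcal L_{i+1}|\le1/u$. This gives

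$$\ln|\mathcal L_{i+1}|\le\frac2m\ln|\mathcal L_i|+\frac98\ln4.$$

*The last piece.* After $J$ rounds, $\ln|\mathcal L_J|\le\frac18+\frac97\ln4<2$, so at most seven points remain. On a last piece of length $8qn$, estimate each $\pi_c=P^n(\hat\theta\in B(c,a_J\varepsilon))$ by (3.2). Let $\check\theta$ be the point with the largest estimate.

All the errors are below $1/4$, except with probability $33\beta_q+28\kappa\le p$. In that case $\pi_{\check\theta}>1/4$. By **H1**, $B(\check\theta,a_J\varepsilon)$ then meets $B(\theta,\varepsilon)$, and $d(\check\theta,\theta)\le3^{J+1}\varepsilon$.

We have used $J+2$ pieces, of total length $8qn(Jm+2)\le300J\ell^{1/J}qn$. □

**Proof of Theorem 5.2**

The lower bound holds because $\mathcal M$ contains the i.i.d. sequences. For the upper bounds, take any $\varepsilon>\mathcal R_n^{\rm ind}$ and an estimator satisfying **H1** throughout $\mathcal P$. In both cases below, $\ell\le N^2$ for large $N$.

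For (a), let $n$ be the power of two in $[N^a,2N^a)$. Take $q=\lfloor N^{(1-a)/3}\rfloor$ and $J=\lceil6/(1-a)\rceil$. Then $J\ell^{1/J}qn=o(N)$. By **H3** and Proposition 5.1, $p\to0$ uniformly over $\mathcal M$. Theorem 5.1(b) gives the claim with $C_a=3^{J+1}$.

For (b), $\Lambda_N$ is uniformly bounded, so some fixed $q$ gives $p\le1/16$. Take $J=\lceil\ln N\rceil$, and let $n$ be the largest power of two with $32Jqn\le N$. Then $\ell^{1/J}\le e^2$, and Theorem 5.1(a) applies. □

**Proof of Theorem 5.3**

All limits below are uniform over $\mathcal P$ or $\mathcal M$. Write $\bar\psi_n=n^{-1}\sum_{i\le n}\psi_P(Z_i)$.

*Truncation.* Under $P^n$, the variables $n\bar\psi_n^2$ are uniformly integrable. To see this, split $\psi_P$ into a bounded centred part, whose normalized sums have bounded fourth moments, and a centred part of small variance.

By **H2**, there are $\eta_n\to0$ such that the remainder of $\hat\theta_n$ exceeds $\eta_n/\sqrt n$ in absolute value with probability at most $\eta_n$. Choose $b_n\to\infty$ with $b_n^2\eta_n\to0$, and put $w=b_n/\sqrt n$.

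Let $T_c$ be the projection of $\hat\theta_n$ on $[c-2w,c+2w]$. Suppose that $|c-\theta|\le w$, and put $\Delta_c=T_c-\theta-\bar\psi_n$. For large $n$, the projection has no effect when $|\bar\psi_n|\le w/2$ and the remainder is at most $\eta_n/\sqrt n$. Always, $|\Delta_c|\le3w+|\bar\psi_n|$. Hence

$$nP^n\Delta_c^2\le\eta_n^2+16b_n^2\eta_n+49\sup_{P}P^n\big(n\bar\psi_n^2\mathbf 1\{|\bar\psi_n|>w/2\}\big)=:\zeta_n\to0.\tag{7.1}$$

Choose powers of two $n=n(N)\to\infty$ with $N/n\to\infty$ so slowly that $N\zeta_n/n\to0$. Put

$$q'=\lfloor\sqrt{N/n}\rfloor,\qquad q=\lfloor N/(8n)\rfloor-q'.$$

*A pilot estimator.* Round $\hat\theta_n$ down to each of the grids $w(\mathbb Z+i/3)$, $i=0,1,2$. Compute the three modes on a first piece of length $8q'n$, and let $\hat c$ be their median.

For large $n$, we have $P^n(|\hat\theta_n-\theta|<w/6)\ge3/4$. At least two of the roundings are constant on $(\theta-w/6,\theta+w/6)$, with values within $w$ of $\theta$. Since $q'\to\infty$, (5.2) gives $\mathbb P(|\hat c-\theta|>w)\to0$.

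*The final estimator.* On the next piece, of length $8qn$, compute $T_{\hat c}^\sharp$ from the times $\mathcal T$ and again from the times $\mathcal T+q$. Let $\tilde\theta_N$ be the average of the two values.

The one-dimensional marginal of $\mu_h^D$ is uniform for every $D$. The linear part of $T_c$ therefore does not affect $\hat D$, and

$$T_c^\sharp=\theta+\frac1M\sum_{t\in\mathcal T}\psi_P(Z_t)+\Delta_c^\sharp.$$

By (5.1) and (7.1), $\Delta_c^\sharp=o_{\mathbb P}(N^{-1/2})$, with probability bounds that are uniform in $|c-\theta|\le w$. Substituting $\hat c$ changes these bounds by at most $\beta_{q'}+o(1)$.

The sets $\mathcal T$ and $\mathcal T+q$ cover $8qn=N(1-o(1))$ consecutive times. By (2.1), the average of $\psi_P$ over them differs from the full average by $o_{\mathbb P}(N^{-1/2})$. This proves the expansion.

For a centred, square integrable, strictly stationary sequence with $\sum_j\rho_{2^j}<\infty$, Ibragimov (1975) shows that $N^{-1}$ times the variance of the partial sums converges, and that the central limit theorem holds when the limit is positive. When the limit is zero, the last assertion is immediate. □

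**Proof of Proposition 5.3**

(a) On $\mathbb R^{\mathbb N}$, consider the laws $\bigotimes_l\mathcal N(m_l,1-a)$, where $0\le a<1$ and $L^{-1}\sum_{l\le L}m_l^2\to a$. Let $\theta=\mathbf 1\{a>0\}$. For two independent observations, Kolmogorov's strong law gives $L^{-1}\sum_{l\le L}Z_{1,l}Z_{2,l}\to a$ almost surely.

Fix $N$ and a small $a>0$. Draw the $m_l$ independently from $\mathcal N(0,a)$, and then draw an i.i.d. sample, so that $\theta=1$. Under this mixture, the coordinates are independent Gaussian $N$-vectors with variances $1$ and covariances $a$.

The same law arises with $\theta=0$. Take independent stationary standard Gaussian coordinates with autocorrelation $a$ at lags $1,\dots,N-1$ and zero beyond. Then $\rho_m=0$ for $m\ge N$. The covariance operator is within $2Na$ of the identity in norm. For Gaussian families, the maximal correlation equals the maximal correlation of linear functions (Kolmogorov and Rozanov (1960)). Hence $\rho_m\le2Na/(1-2Na)$. For small $a$ this sequence belongs to the class, so no estimator has worst-case error probability below $1/2$.

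(b) Take the Bernoulli laws and $\theta=\sqrt{P(\{1\})}$. Under independence, the square root of the sample mean has mean squared error at most $1/N$.

Let $L=\lfloor N^{1/(1+\gamma)}\rfloor$ and $Z_t=\max(\omega_t,\dots,\omega_{t+L-1})$, where the $\omega_t$ are independent Bernoulli variables with mean $1/(8N)$. Then $\beta_m=0$ for $m\ge L$. For $m<L$, the past and the future share at most $L$ of the $\omega_t$. Replacing these by independent copies in the future gives $\beta_m\le L/(4N)\le m^{-\gamma}$.

We have $\theta^2\ge L/(16N)$. Yet $Z_1,\dots,Z_N$ all vanish with probability at least $3/4$. Comparison with the sequence $Z_t\equiv0$ shows that the minimax error is at least $\theta/2$. □

**Proof of Corollary 6.1**

It suffices to check **H2**. Choose $j_0$ with $2^{3j_0}\asymp n/\ln n$, and let $\Pi$ be the projection on the basis functions of level at most $j_0$. Take the U-statistic with kernel

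$$H\big((x,y),(x',y')\big)=2y\sum_{\text{level}(\lambda)\le j_0}e_\lambda(x)e_\lambda'(x').$$

This is the estimator of Chesneau *et al.* (2013) with its diagonal terms removed.

Its bias is $O(2^{-j_0(s_1+s_2)})=o(n^{-1/2})$. By orthonormality,

$$P^2H^2\le C\sum_{\text{level}(\lambda)\le j_0}\|e_\lambda'\|_2^2\le C2^{3j_0},$$

so its degenerate part has variance $O(2^{3j_0}/n^2)=o(1/n)$.

The two conditional expectations of $H$ are $-2y\,\Pi g'(x)$ and $2(\Pi(fg))'(x')$. They converge in $\mathbb L^2(P)$ to $-2yg'(x)$ and $2(fg)'(x')$, at the uniform rates $2^{-j_0s_2}$ and $2^{-j_0(s_1-1)}$. Finally, $P\psi_P^4$ is uniformly bounded. Thus **H2** holds. □
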